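# On the Exact Stability Threshold of a Full-Duplex Aloha Network with Random-Walk Mobility

Claude

*Autonomous unpublished manuscript*

*Abstract*— This letter determines the stability threshold of an infinite Poisson network of buffered full-duplex Aloha pairs that move as independent random walks. We assume Rayleigh fading and equal Bernoulli arrival rates, and allow any level of residual self-interference. The steps may be arbitrarily small. They must be genuinely two-dimensional, and have either finite variance or a symmetric law with a finite third logarithmic moment. Below the saturation throughput, the network is stable from every initial state. Above it, every queue almost surely grows linearly, even if all buffers start empty. The earlier characterisation required infinite mobility and perfect cancellation, and we show that with infinite mobility the conclusion for an empty start can fail.

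## I. INTRODUCTION

IN-BAND full-duplex (FD) radios let two neighbours exchange packets in the same slot, at the price of more interference. For saturated Poisson networks this tradeoff is well understood [1]. Buffers make it harder to analyse, since a node interferes only when it has data, and all queues become coupled. Munari, Rossetto, Mähönen and Petrova [2, Th. 1], extending the half-duplex (HD) result of Stamatiou and Haenggi [3], identified the FD stability threshold with the saturation throughput. Their theorem assumes that the topology is redrawn independently in each slot and that self-interference cancellation (IC) is perfect. For imperfect IC they give a lower bound.

Other mobility regimes have also been studied. Separate sufficient and necessary conditions are available for static Poisson networks [4], and monotone constructions have been developed for interfering queues on grids [5]. Closest to this letter, Ramesan and Baccelli [6] prove a speed-independent stability condition for a queue surrounded by moving Poisson interferers. Combined with the dominant-system technique [7], such a result gives a sufficient condition for interacting queues. It does not give a converse, because a network that starts empty might never experience saturated interference. Mean-field Aloha models can indeed be bistable [8]. To our knowledge, no matching converse is known for interacting Aloha queues carried by random walks.

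This letter proves that converse for the walks described in the abstract, at every density, access probability and IC level. The key observation is that a walker near the rim of a large disc has probably, over some past window, spent almost all of its time inside. If the disc is congested, the walker carries a backlog, and the congestion spreads. Growth from one rare seed is a familiar scheme in bootstrap percolation [9]; here the arcsine law drives it. We also treat the HD counterpart, and revisit the infinite-mobility model under imperfect IC.

## II. SYSTEM MODEL

We keep the traffic, access and channel models of [2]. At slot $0$, cluster centres form a Poisson point process (PPP) of intensity $\lambda$ on $\mathbb R^2$. Cluster $j$ has one node at its centre $\mathbf u_j(t)$ and one at distance $r>0$, in a uniform direction redrawn in every slot. The centres perform independent random walks with step law $\nu$. We write $\mathbf z$ for a step and $\mathbf S_k$ for the sum of $k$ steps.

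*Assumption 1:* The law $\nu$ is not supported on a straight line. Moreover, either $\mathbb E\|\mathbf z\|^2<\infty$, or $\mathbf z$ and $-\mathbf z$ have the same law and $\mathbb E\log^3(1+\|\mathbf z\|)<\infty$.

In the first case we take $\mathbb E\mathbf z=0$, since a common drift does not affect the queues.

Node $n$ has position $\mathbf x_n(t)$, peer $\bar n$ and queue length $N_n(t)$. Its arrivals $A_n(t)$ are Bernoulli with mean $a\in(0,1)$, and its access decisions $\chi_n(t)$ are Bernoulli with mean $q\in(0,1]$. It transmits when $T_n(t)=\chi_n(t)\mathbf 1\{N_n(t)>0\}$ equals one.

The path-loss exponent is $\alpha>2$, noise is neglected, and decoding requires a signal to interference ratio above $\theta>0$. Rayleigh fading is independent over slots and ordered pairs of nodes. A transmitting node suffers a fraction $\eta\ge0$ of its own power as interference. Set $\beta=e^{-\eta\theta r^\alpha}$, $\gamma=1-q(1-\beta)$ and

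$$h(\mathbf y)=\frac1{1+\|\mathbf y\|^\alpha/(\theta r^\alpha)},\qquad \Psi_n(t)=\prod_{n'\ne n,\bar n}\big(1-T_{n'}(t)\,h(\mathbf x_{n'}(t)-\mathbf x_{\bar n}(t))\big).$$

Given the positions and the transmitters, packets succeed independently, that of $n$ with probability $\beta^{T_{\bar n}(t)}\Psi_n(t)$. With $U_n(t)$ uniform on $[0,1]$, the dynamics are therefore

$$\begin{aligned}Y_n(t)&=\chi_n(t)\,\mathbf 1\{U_n(t)\le\beta^{T_{\bar n}(t)}\Psi_n(t)\},\\ N_n(t+1)&=(N_n(t)-Y_n(t))^++A_n(t).\end{aligned}\tag{1}$$

All steps, directions and variables $A,\chi,U$ are independent. We regard them as marks of the clusters, defined for all $t\in\mathbb Z$. In every slot the marked centres again form an independently marked PPP of intensity $\lambda$. The *typical cluster* is an extra cluster started at the origin, and the marked configuration seen from it is stationary in time. We use the Mecke formula and the spatial ergodicity of marked PPPs throughout [10].

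*Definition:* An initial state is any assignment of finite queue lengths to the nodes. The network is *stable* from that state if the queue lengths of the typical cluster are tight over $t\ge0$.

*Remark 1:* By induction in (1), enlarging the initial queues or adding clusters can only increase each $N_n(t)$ and decrease each $Y_n(t)$. In particular, if the network starts empty at slot $-t$, all queues at slot $0$ increase with $t$, as in Loynes' construction [11]. Stability from the empty state is thus equivalent to the existence of a limiting distribution, which is the notion used in [2].

Let $\Psi^{\rm s}_n$ and $Y^{\rm s}_n\le Y_n$ be the *saturated* quantities, obtained by replacing every $T$ with $\chi$. The effect of a saturated cluster $j$ on a receiver at $\mathbf y$ is

$$f_j(t,\mathbf y)=1-\prod_{n\in j}\big(1-\chi_n(t)h(\mathbf x_n(t)-\mathbf y)\big)\le H(\mathbf u_j(t)-\mathbf y),$$

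where $H(\mathbf y)=2\sup_{\|\mathbf w\|\le r}h(\mathbf y+\mathbf w)$ is bounded and $O(\|\mathbf y\|^{-\alpha})$. The constants of [1], [2] are

$$\Omega_1=\int h(\mathbf y)\,d\mathbf y,\qquad \Omega_2=\int\big[1-(1-h(\mathbf y))(1-h(\mathbf y+\mathbf w))\big]d\mathbf y,\quad\|\mathbf w\|=r.$$

They satisfy $\Omega_1\le\Omega_2\le2\Omega_1$. The generating functional of the PPP gives, for all $t$ and $\mathbf y$,

$$p:=\mathbb E\prod_j(1-f_j(t,\mathbf y))=e^{-\lambda q(2\Omega_1+q(\Omega_2-2\Omega_1))}.\tag{2}$$

## III. STABILITY REGION OF A MOBILE FD NETWORK

*Theorem 1:* Let Assumption 1 hold. For any $\lambda>0$ and $q,\beta\in(0,1]$, set

$$a_c=q\,\big(1-q(1-\beta)\big)\,e^{-\lambda q(2\Omega_1+q(\Omega_2-2\Omega_1))}.\tag{3}$$

1. If $a<a_c$, the network is stable from every initial state.
2. If $a>a_c$, then almost surely $N_n(t)/t\to a-a_c$ for every node $n$ and every initial state, including the empty one.
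3. If $a=a_c$ and $\beta=1$, the network is unstable from some initial state.

With perfect IC, condition (1) of [2] is therefore necessary and sufficient for stability from all initial states, however slow the motion. Part 1 follows the approach of [6], [7]. The main contribution is part 2.

The proof rests on three lemmas. Below, $c$ and $C$ denote positive constants that depend only on fixed parameters.

### A. Walks and interference

*Lemma 1:* Under Assumption 1 the following hold.

(a) $\sup_{\mathbf y}\mathbb EH(\mathbf y+\mathbf S_k)\le C/\sqrt{k+1}$.

(b) Given $D\ge0$ and $\delta\in(0,1)$, there is an integer $M$ such that, for all large $\ell$ and all unit vectors $\mathbf e$,

$$\Pr\big\{\exists k\in[\ell,M\ell]:\ \#\{1\le v\le k:\mathbf e\cdot\mathbf S_v\le D\}\le\delta k\big\}\ge1-\delta .$$

*Proof:* The support of $\nu$ contains three non-collinear points. Hence there is $\sigma>0$ such that every projection $\mathbf e\cdot\mathbf z$ gives mass at most $1-\sigma$ to every interval of length $\sigma$. The Kolmogorov–Rogozin inequality [12] then bounds the mass that $\mathbf e\cdot\mathbf S_k$ gives to such an interval by an absolute constant times $(k\sigma)^{-1/2}$. Thus

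$$\sup_{\mathbf e,x}\Pr\{|\mathbf e\cdot\mathbf S_k-x|\le1\}\le C/\sqrt{k+1}.\tag{4}$$

The suprema of $H$ over the squares of the unit grid are summable, so (a) follows.

For (b), let $\Theta_k=k^{-1}\#\{1\le v\le k:\mathbf e\cdot\mathbf S_v\le D\}$. We claim that $\Theta_k$ converges to the arcsine law, uniformly in $\mathbf e$. With finite variance, this follows from Donsker's theorem, applied along any convergent sequence of directions, and Lévy's arcsine law.

In the symmetric case, add an independent $\mathcal N(0,k^{-2})$ variable to each projected step. For symmetric continuous steps, the number of positive partial sums has the discrete arcsine distribution, whatever the step law (Sparre Andersen, see [13, Sec. XII.8]). With probability at least $1-1/k$, the perturbation of the first $k$ sums stays below one. The number of non-positive perturbed sums then differs from $k\Theta_k$ by at most $\#\{v\le k:|\mathbf e\cdot\mathbf S_v|\le D+1\}$. By (4), this count has mean $O(\sqrt k)$, which proves the claim.

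We may now choose, in this order, $c_0>0$, an integer $J$ and an integer $B\ge2/\delta$ such that, for large $k$ and all $\mathbf e$,

$$\Pr\{\Theta_k\le\delta/2\}\ge c_0,\qquad(1-c_0)^J\le\frac\delta2,\qquad\Pr\{\Theta_k\ge1-1/B\}\le\frac\delta{2J}.$$

For $0\le i<J$, put $k_i=(2B^2)^i\ell$. Let $\tau_i$ be the first $v\in(k_i,Bk_i]$ with $\mathbf e\cdot\mathbf S_v>D$, or $Bk_i$ if there is none. In the latter case $\Theta_{Bk_i}\ge1-1/B$. So $\mathbf e\cdot\mathbf S_{\tau_i}>D$ for all $i$, with probability at least $1-\delta/2$.

Call trial $i$ successful if the walk formed by the increments after $\tau_i$ has $\Theta_{B^2k_i}\le\delta/2$. This trial ends by time $k_{i+1}$. By the strong Markov property, some trial succeeds with probability at least $1-\delta/2$. When both events occur, take $k=\tau_i+B^2k_i$ for a successful $i$. At most $Bk_i+\delta B^2k_i/2\le\delta k$ times $v\le k$ have $\mathbf e\cdot\mathbf S_v\le D$. This proves (b) with $M=(2B^2)^J$. ∎

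Suppose now that in each slot a cluster is *tagged* or not, by a rule that depends only on its own trajectory. Define

$$\psi_v(\mathbf y)=\prod_{j\text{ tagged at }v}(1-f_j(v,\mathbf y)).$$

*Lemma 2:* Fix $k$ consecutive slots, and points $\mathbf y_{v,1},\mathbf y_{v,2}$ for each of them. Let $F$ be a function of the values $\psi_v(\mathbf y_{v,i})$ that is non-decreasing and 1-Lipschitz in each. Under Assumption 1, there is $C_0$, depending only on $\lambda,H,\nu$, such that for $x>0$

$$\Pr\{F\ge\mathbb EF+x\}\le e^{-x^2/(C_0^2k^{3/2})},\qquad\mathbb E(F-\mathbb EF)^+\le C_0k^{3/4}.$$

*Proof:* We use Wu's inequality [14, Prop. 3.1], in the form of [15, Cor. 3.3]. Suppose that adding a point never increases a Poisson functional $F$, and that the squared decrease has integral at most $V$ against the intensity measure. Then $\Pr\{F\ge\mathbb EF+x\}\le e^{-x^2/(2V)}$.

Adding a cluster with trajectory $\mathbf u(\cdot)$ lowers our $F$ by an amount between $0$ and $\sum_{v,i}H(\mathbf u(v)-\mathbf y_{v,i})$. Expand the square of this sum. By Lemma 1(a), a term with slots $v\le v'$ integrates to

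$$\lambda\int H(\mathbf u-\mathbf y_{v,i})\,\mathbb EH(\mathbf u+\mathbf S_{v'-v}-\mathbf y_{v',i'})\,d\mathbf u\le\frac C{\sqrt{v'-v+1}}.$$

Hence $V=O(k^{3/2})$. The second bound follows by integrating the first. ∎

### B. The spread of congestion

For the network started empty, let $\iota(t)$ be the probability that the typical cluster has at least one empty queue at slot $t$.

*Lemma 3:* Under Assumption 1, if $a>a_c$ then $\iota(t)\to0$.

*Proof:* Put $\varepsilon=(a-a_c)/4$. Choose $D>r$, $\delta>0$ and an integer $K$ such that

$$\lambda\int_{\|\mathbf y\|>D-r}H+2\lambda\delta\|H\|_1\le\varepsilon,\qquad4\delta+2C_0K^{-1/4}\le\frac{\varepsilon^2}{24},\qquad K\ge\frac{12}{\varepsilon^3}.\tag{5}$$

Take $M$ from Lemma 1(b) for the pair $(D+1,\delta)$, and set $\ell_t=\lceil\log^3t\rceil$. For $t\ge t_0$, with $t_0$ large, we tag cluster $j$ at slot $t$ if both of the following hold:

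- $\|\mathbf u_j(t)\|\le\sqrt t+D$;
- for some $k\in[\ell_t,M\ell_t]$, all but at most $\delta k$ of the slots $v\in[t-k,t-1]$ satisfy $\|\mathbf u_j(v)\|\le\sqrt v$.

The *window* of $(j,t)$ is this range of slots for the least such $k$. We shall show that, with positive probability, no cluster ever has an empty queue while it is tagged.

*Step 1: tagged clusters nearly saturate the disc.* Consider a cluster located at $\mathbf x$ in slot $t$, with $\|\mathbf x\|\le\sqrt t+D$. Its position $v$ slots earlier is $\mathbf x-\mathbf S_v$, where $\mathbf S$ is a walk with step law $\nu$. The third logarithmic moment is finite in both cases of Assumption 1, so

$$\Pr\Big\{\max_{v\le M\ell_t}\|\mathbf S_v\|>t^{1/8}\Big\}\le M\ell_t\Pr\Big\{\|\mathbf z\|>\frac{t^{1/8}}{M\ell_t}\Big\}\to0.\tag{6}$$

Write $\mathbf x=\|\mathbf x\|\mathbf e$. If $v\le M\ell_t$, $\|\mathbf S_v\|\le t^{1/8}$ and $\mathbf e\cdot\mathbf S_v>D+1$, then for large $t$

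$$\|\mathbf x-\mathbf S_v\|^2\le\|\mathbf x\|^2-2(D+1)\|\mathbf x\|+t^{1/4}\le t-2\sqrt t+t^{1/4}\le t-v.$$

The middle inequality uses convexity in $\|\mathbf x\|$. By Lemma 1(b) and (6), the cluster is therefore untagged with probability at most $2\delta$, uniformly in $\mathbf x$, once $t_0$ is large.

Now $\psi_v(\mathbf y)$ exceeds the product in (2) by at most the sum of $f_j(v,\mathbf y)$ over untagged clusters. Split these according to whether $\|\mathbf u_j(v)\|\le\sqrt v+D$. Then (5) gives

$$\mathbb E\psi_v(\mathbf y)\le p+\varepsilon\qquad\text{for }v\ge t_0,\ \|\mathbf y\|\le\sqrt v+r.\tag{7}$$

*Step 2: a tagged cluster accumulates packets.* Choose $t_1$ so that $t-M\ell_t\ge t_0$ and $\ell_t\ge4K$ for $t\ge t_1$. Let $j$ be tagged at $t\ge t_1$. For $n\in j$ and $v$ in the window, let $\psi_{n,v}$ be $\psi_v(\mathbf x_{\bar n}(v))$ with cluster $j$ omitted from the product. Set

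$$\hat Y_n(v)=\chi_n(v)\mathbf 1\{U_n(v)\le\beta^{\chi_{\bar n}(v)}\psi_{n,v}\},\qquad\Delta_n(v)=A_n(v)-\hat Y_n(v).$$

These variables do not involve the queues. Call $(j,t)$ *confirmed* if the window contains a slot $v_0$ such that

$$\sum_{v=v_0}^{v_1}\Delta_n(v)\ge1\quad\text{for both }n\in j\text{ and all }v_1\in[v_0,t-1].\tag{8}$$

When $\beta=1$, we require (8) only for $v_1=t-1$.

Add to the PPP a cluster $j$ with fixed positions in all slots, such that it is tagged at $t$. We claim that, uniformly in these positions,

$$\Pr\{(j,t)\text{ is not confirmed}\}\le Ce^{-c\sqrt{\ell_t}}.\tag{9}$$

Let $k$ be the window length and $m=\lfloor k/K\rfloor\ge4$. Cut the last $mK$ slots of the window into blocks $1,\dots,m$ of length $K$. Define

$$X_b=\sum_{n\in j}\Big(\sum_{v\in b}(\psi_{n,v}-p-\varepsilon)\Big)^+,\qquad F=\sum_{b=1}^mX_b.$$

Bound (7) applies in all but at most $\delta k\le2\delta mK$ of these slots. Applying the second bound of Lemma 2 to each inner sum gives

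$$\mathbb EF\le mK(4\delta+2C_0K^{-1/4})\le\varepsilon^2mK/24.$$

The first bound of Lemma 2, applied to $F$, then yields $F\le\varepsilon^2mK/12$, except with probability $e^{-c\sqrt k}$. Condition on values $\psi_{n,v}$ for which this holds. The slots are now independent, and $\mathbb E\Delta_n(v)=a-q\gamma\psi_{n,v}$.

Call block $b$ *bad* if $\sum_{v\in b}\Delta_n(v)<\varepsilon K$ for some $n\in j$. At most $\varepsilon m/12$ blocks have $X_b>\varepsilon K$. In any other block, each of the two sums has mean at least $2\varepsilon K$ and variance at most $K/2$. By Chebyshev's inequality, such a block is bad with probability at most $1/(\varepsilon^2K)\le\varepsilon/12$. By Hoeffding's inequality, there are at most $\varepsilon m/4$ bad blocks, except with probability $e^{-cm}$.

Call $b$ *safe* if, for each $1\le i\le m-b$, at most $\varepsilon i/2$ of the blocks $b+1,\dots,b+i$ are bad. Scan the blocks from the left, and on reaching an unsafe $b$ with witness $i$, jump to $b+i$. Each jump passes $i$ blocks and accounts for more than $\varepsilon i/2$ new bad ones. Hence the number of unsafe blocks is at most $2/\varepsilon$ times the number of bad blocks. Outside the exceptional event, at least $m/2$ blocks are safe.

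Over the $i\ge1$ blocks that follow a safe block, the sum of each $\Delta_n$ is at least

$$\varepsilon K(1-\varepsilon/2)\,i-K\varepsilon i/2\ge\varepsilon Ki/4\ge1.\tag{10}$$

If $\beta=1$, take $v_0$ just after any safe block other than the last. This proves (9) in that case.

If $\beta<1$, call a block *full* when $\Delta_n(v)=1$ in all its slots for both nodes. This has probability at least $p_0=(aq(1-\beta))^{2K}>0$, since it suffices that $A=\chi=1$ and $U>\beta$ throughout. Whether a block is safe depends only on later blocks. Reveal the blocks backwards in time. The probability that at least $m/2$ are safe, and that none of these is full, is then at most $(1-p_0)^{m/2}$.

Let $v_0$ be the first slot of a safe and full block. The sums in (8) rise to $K$ during that block. The complete blocks that follow contribute a non-negative total by (10), and an incomplete block removes at most $K-1$. So (8) holds, and (9) is proved.

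*Step 3: a seed.* By (9) and the Mecke formula, the mean number of clusters tagged but not confirmed at $t$ is at most

$$C(\sqrt t+D)^2e^{-c\log^{3/2}t}.$$

This is summable in $t$. Hence, for some $t_2\ge t_1$, the event $\mathcal G$ that all tagged pairs $(j,t)$ with $t>t_2$ are confirmed has probability at least $1/2$.

Let $\mathcal S$ be the event that $A_n(t-1)=1$ whenever $t_0\le t\le t_2$ and $n$ belongs to a cluster tagged at $t$. Condition on everything except the arrivals. Then $\mathcal S$ sets finitely many arrivals to one, and so has positive conditional probability. Moreover, $\mathcal G$ is preserved when arrivals are switched from zero to one. Therefore $\Pr\{\mathcal G\cap\mathcal S\mid\cdot\}\ge\Pr\{\mathcal G\mid\cdot\}\Pr\{\mathcal S\mid\cdot\}$, and $\mathcal G\cap\mathcal S$ has positive probability.

On $\mathcal G\cap\mathcal S$, we show by induction on $t$ that each cluster tagged at $t$ has two non-empty queues at $t$. For $t\le t_2$, this follows from $\mathcal S$ and (1). Let $j$ be tagged at $t>t_2$. In each slot $v$ of its window, all tagged clusters have $T=\chi$ by the induction hypothesis. Hence $\Psi_n(v)\le\psi_{n,v}$ for $n\in j$.

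If $\beta=1$, this gives $Y_n(v)\le\hat Y_n(v)$, and so $N_n(t)\ge\sum_{v=v_0}^{t-1}\Delta_n(v)\ge1$. If $\beta<1$, a second induction, on $v_1$, gives

$$N_n(v_1+1)\ge\sum_{v=v_0}^{v_1}\Delta_n(v)\ge1\quad\text{for both }n\in j.$$

It starts from $N_n(v_0+1)\ge A_n(v_0)$. It continues because $Y_n\le\hat Y_n$ in any slot of the window where the peer is non-empty. Taking $v_1=t-1$ completes the induction on $t$.

*Step 4: some seed reaches the origin.* By ergodicity under $\mathbb Z^2$-shifts, $\mathcal G\cap\mathcal S$ almost surely holds with the discs centred at some random point of $\mathbb Z^2$. For those discs and all large $t$, a cluster is tagged at $t$ whenever $\|\mathbf u_j(t)\|\le1$ and its previous $M\ell_t$ centres lie within $t^{1/8}$ of $\mathbf u_j(t)$. By (6), the mean number of clusters in the unit disc that violate the latter condition tends to zero.

Thus the number of clusters in the unit disc with an empty queue at slot $t$ tends to zero in probability. It is bounded by a Poisson variable of mean $\lambda\pi$, so its mean also tends to zero. By the Mecke formula and translation invariance, that mean is $\lambda\pi\iota(t)$. ∎

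### C. Proof of Theorem 1

Fix a node of the typical cluster and drop its index. The sequence $(A(t),Y^{\rm s}(t))$ is stationary. Condition on the positions of the typical cluster, and apply Lemma 2 with all other clusters tagged. This gives $\mathbb E|\sum_{v=0}^{t-1}(\Psi^{\rm s}(v)-p)|=O(t^{3/4})$. Given $\Psi^{\rm s}$, the $Y^{\rm s}(v)$ are independent with means $q\gamma\Psi^{\rm s}(v)$. So the time averages of $Y^{\rm s}$ converge in mean to $q\gamma p=a_c$. By Birkhoff's theorem, they also converge almost surely, in both time directions.

Let $Q(0)=0$ and $Q(t+1)=(Q(t)-Y^{\rm s}(t))^++A(t)$. Since $Y\ge Y^{\rm s}$,

$$N(t)-N(0)\le Q(t)\le1+\max_{0\le k\le t}\sum_{v=t-k}^{t-1}(A(v)-Y^{\rm s}(v)).\tag{11}$$

*Part 1.* The maximum in (11) is stochastically dominated by $\sup_{k\ge0}\sum_{v=-k}^{-1}(A(v)-Y^{\rm s}(v))$. This is almost surely finite when $a<a_c$.

*Part 2.* For the empty start, let $d(t)=\mathbb E[Y(t)-Y^{\rm s}(t)]$. An empty peer contributes at most $\iota(t)$ to $d(t)$. The remainder is at most the mean of $\sum_jH(\mathbf u_j(t)-\mathbf x_{\bar n}(t))$, summed over the other clusters that have an empty queue. By Remark 1, deleting the typical cluster can only enlarge this set of clusters. It also makes the set independent of $\mathbf x_{\bar n}(t)$. The Mecke formula and Lemma 3 now give

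$$d(t)\le(1+\lambda\|H\|_1)\,\iota(t)\to0.$$

For $t\ge L$, let $Y^{[L]}(t)$ be the value of $Y(t)$ when the whole network is restarted empty at slot $t-L$. By Remark 1, for every initial state,

$$0\le Y(t)-Y^{\rm s}(t)\le Y^{[L]}(t)-Y^{\rm s}(t).$$

The right side is stationary in $t$, so its time average converges almost surely to a variable of mean $d(L)$. Letting $L\to\infty$ shows that the time average of $Y-Y^{\rm s}$ tends to zero almost surely, for all initial states at once.

Consequently $t^{-1}\sum_{v=0}^{t-1}(A(v)-Y(v))\to a-a_c>0$. By (1), the queue is empty only finitely often, and $N(t)/t\to a-a_c$. The Mecke formula transfers this almost sure statement from the typical cluster to all clusters.

*Part 3.* We first show that $Q(t)\to\infty$ in probability when $a=a_c$. By (11) and bounded convergence, $\mathbb EQ(t)=o(t)$. The increment $\mathbb EQ(t+1)-\mathbb EQ(t)$ equals $\Pr\{Q(t)=0,Y^{\rm s}(t)=1\}$, so these probabilities have time average zero. For any integer $m\ge0$, requiring $A=0$ and $Y^{\rm s}=1$ in $m+1$ consecutive slots gives

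$$\Pr\{Q(t+m)=0,Y^{\rm s}(t+m)=1\}\ge\mathbb E\Big[\mathbf 1\{Q(t)\le m\}\prod_{v=t}^{t+m}(1-a)q\gamma\Psi^{\rm s}(v)\Big].$$

The product is almost surely positive, and its law does not depend on $t$. Hence $\liminf_t\Pr\{Q(t)\le m\}=0$. Since $Q(t)$ is stochastically increasing, it diverges in probability.

Now give both nodes of each cluster $j$ the initial backlog $\lceil e^{\|\mathbf u_j(0)\|}\rceil$. At slot $t$, only clusters that started within distance $\log t$ of the origin can have an empty queue. Since $\beta=1$, the state of the peer is irrelevant, and Lemma 1(a) gives

$$\Pr\{Y(t)\ne Y^{\rm s}(t)\}\le C\,t^{-1/2}\log^2t\to0.$$

For fixed $L$, with probability tending to one we thus have $Y=Y^{\rm s}$ in the $L$ slots before $t$. On that event, $N(t)$ dominates a copy of $Q(L)$. As $L$ is arbitrary, $N(t)\to\infty$ in probability. ∎

## IV. TWO REFERENCE SCENARIOS

### A. Half-duplex operation

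In the HD network of [2, Sec. IV], cluster centres may transmit only in even slots, and their peers only in odd slots.

*Corollary 1:* Under Assumption 1, parts 1 and 2 of Theorem 1 hold for the HD network, with $a_c$ replaced by $a_{\rm hd}=\frac12qe^{-\lambda q\Omega_1}$.

*Proof:* The two families of queues do not interact. Observed every two slots, each family obeys (1) with one queue per cluster, $\beta=1$ and $p=e^{-\lambda q\Omega_1}$. The step law is $\nu*\nu$, which satisfies Assumption 1. Each arrival is a sum of two Bernoulli variables, so the constant $1$ in (11) becomes $2$, and $\varepsilon=(2a-qp)/4<1/2$. In Step 2 there is one sum per block, of variance at most $3K/4$, so the Chebyshev bound and (10) remain valid. In Step 3 we set both Bernoulli variables to one. The rest of the proof is unchanged. ∎

### B. Infinite mobility

We formalise the high-mobility model of [2], [3] as follows. In each slot, the typical cluster sees a fresh PPP of clusters. Their queue states are independent, and each has the same law as its own current state.

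*Proposition 1:* In this model, the following hold for any $\beta\in(0,1]$.

1. If $a<a_c$, the network is stable from every initial law.
2. If $a>a_c$, it is unstable when all queues start with a sufficiently large common backlog.
3. If $2\lambda q\Omega_1>1$, it is stable from the empty state for all $a\le\gamma/(2e\lambda\Omega_1)$.

*Proof:* Part 1 follows from (11), where the $Y^{\rm s}(t)$ are now i.i.d. with mean $a_c$.

For part 2, let $\varepsilon=(a-a_c)/4$ and $\delta=\min\{1/2,\varepsilon/(\lambda\|H\|_1)\}$. Suppose that, in each slot before $t$, a cluster has an empty queue with probability at most $\delta$. Then $\mathbb E\Psi_n\le p+\varepsilon$ in those slots. Until one of them empties, both queues have conditional drift at least $3\varepsilon$ and increments bounded by one. Starting from backlog $m$, the exponential supermartingale bound shows that one of them empties by slot $t$ with probability at most $2e^{-cm}$. Choose $m$ so that this is at most $\delta$. By induction the supposition holds for all $t$. With probability at least $1/2$, both queues then never empty and grow linearly.

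For part 3, put $x=1/(2\lambda\Omega_1)<q$. Suppose that each node transmits with probability at most $x$ in every slot before $t$. Since $\Omega_2\le2\Omega_1$, we have $\mathbb E\Psi_n\ge e^{-2\lambda\Omega_1x}=1/e$ in those slots. A non-empty queue is then served with conditional probability at least $\mu=q\gamma/e$. It is therefore dominated by an initially empty Geo/Geo/1 queue with service probability $\mu$. The latter is stable, and is non-empty with probability at most $a/\mu\le x/q<1$. So the node transmits with probability at most $x$ in slot $t$ as well, and the domination holds for all $t$. ∎

## V. RESULTS DISCUSSION

Take $\alpha=4$, $\theta=2$ and $r=1$, so that $\Omega_1=\pi^2/\sqrt2$, and let $\lambda=q=\beta=1$. With infinite mobility, an initially empty network is stable at $a=0.026$ by Proposition 1. Under any walk satisfying Assumption 1, however fast, it is unstable for every $a$ above $a_c=e^{-\Omega_2}<10^{-3}$.

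This example has two consequences. First, in its own model, the converse in [2, Th. 1] does not hold for every initial state. Second, the empty-start threshold of that model need not be the limit of the thresholds of increasingly fast walks. A related gap between finite and mean-field networks of mobile servers was found in [16].

Theorem 1 also gives the exact cost of imperfect IC. The ideal threshold is multiplied by $1-q(1-\beta)$, whereas the bound in [2, Sec. V] uses the factor $\beta$. The difference matters in dense networks, where the best $q$ is small.

*Corollary 2:* Under Assumption 1, let $a^*_{\rm fd}$ and $a^*_{\rm hd}$ be the FD and HD thresholds maximised over $q$. As $\lambda\to\infty$ with the other parameters fixed,

$$\frac{a^*_{\rm fd}}{a^*_{\rm hd}}=1+\frac{2\beta\Omega_1-\Omega_2}{4\lambda\Omega_1^2}+O(\lambda^{-2}).$$

*Proof:* Put $x=1/(2\lambda\Omega_1)$ and $q=xy$. For large $\lambda$ we have $a^*_{\rm hd}=x/e$, while

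$$a_c/x=y\,(1-xy(1-\beta))\exp\Big(-y+xy^2\Big(1-\frac{\Omega_2}{2\Omega_1}\Big)\Big).$$

Since $\Omega_2\ge\Omega_1$, this is at most $ye^{-y/2}$, so the maximiser stays bounded. On compact sets it is a smooth $O(x)$ perturbation of $ye^{-y}$, which has a unique non-degenerate maximum at $y=1$. The maximum therefore equals the value at $y=1$ up to $O(x^2)$. Expanding that value gives the claim. ∎

The bound of [2] makes this ratio tend to $\beta$, while its true limit is one. The sign of the first correction agrees with the criterion $2\beta\Omega_1>\Omega_2$ that Tong and Haenggi found for saturated traffic [1, Th. 10].

Two questions remain open. The single rate $a=a_c$ is not settled for an empty start, nor for imperfect IC. Moreover, the seed used in Lemma 3 may be extremely rare, and the proof gives no useful estimate of how long an overloaded network can appear stable.
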